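# How Many Complete Observations Does Least Absolute Deviations Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviations regression has an error floor when only $p_0$ of the $p$ features of each example can be observed. Sun & Yi (2024) asked how many examples must be observed in full to remove it. We answer this question for $q$-dimensional outcomes and a sample whose size $T$ is at least polynomially large. There is a threshold accuracy above which no complete example is needed. For every excess risk $\epsilon$ below it, the number needed is of order
$$\frac{q}{\epsilon^2}\,\min\Big\{1,\ \frac{p}{p_0^2}+\frac{p-p_0}{p_0\log T}\Big\}.$$
Our bounds match up to constants whenever a fixed fraction of the features is missing, and up to one logarithmic factor for every $p_0<p$. In particular, when $p_0\le\sqrt p$, even unlimited partial observations save only a constant factor below the threshold. The lower bound allows the complete examples to be selected adaptively. The upper bound is attained in polynomial time by an algorithm that fixes them in advance.

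## 1. Introduction

Many studies can afford a few measurements on a large number of subjects, and a full set of measurements on a small number. The partial part of such a design is modelled by learning with *limited attribute observation* (LAO), in which the learner chooses a few attributes of each training example to see (Ben-David & Dichterman, 1998).

For least squares, two features per example suffice for consistency (Cesa-Bianchi et al., 2011a; Hazan & Koren, 2012). For the more robust absolute loss, consistency fails as soon as one feature per example is hidden (Bullins et al., 2016).

Sun & Yi (2024) studied the absolute loss with $q$ outcomes, of which $q_0$ are observed. Their excess risk bound tends to a multiple of $\sqrt{q(1-p_0/p)}$ as the sample grows. They suggested closing this gap by observing selected examples in full, and left open how many such queries are needed.

Discarding the partial examples gives the answer $O(q/\epsilon^2)$. One may hope to do much better, because partial examples reveal all low-order moments and can also guide the choice of examples to complete. We determine how far this hope is justified.

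### 1.1. Related Works and Our Contributions

Table 1 compares the closest results. It uses the quantity
$$\delta\triangleq\frac1{p_0}+\sqrt{\frac{p-p_0}{p\,p_0\log T}}.\tag{1}$$

*Table 1.* Excess risk under the absolute loss with $m$ complete examples, up to constants. The first two rows give limits as $T\to\infty$.

| Work | $q$ | $m$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Bullins et al. (2016) | $1$ | $0$ | $\sqrt{1-p_0/p}$ | positive |
| Sun & Yi (2024) | $\ge1$ | $0$ | $\sqrt{q(1-p_0/p)}$ | – |
| Complete examples only | $\ge 1$ | $\ge1$ | $\sqrt{q/m}$ | – |
| This paper | $\ge1$ | $\ge0$ | $\sqrt q\min\{\delta,\ \delta\sqrt{p/m},\ 1/\sqrt m\}$ | Theorem 4.1 |

Chen & Dereziński (2021) and Parulekar et al. (2021) determined the query complexity of least absolute deviations, up to logarithms, when all features are known and outcomes are queried. Their sampling weights require the feature matrix, which is hidden here. Correcting a cheap estimate with a small exact sample is the idea behind two-phase sampling (Neyman, 1938; Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023). Risebrow & Berrett (2026) give minimax rates for estimating a linear model with missing covariates. None of these works addresses the question above.

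The form of $\delta$ parallels the rate for learning binomial mixtures (Vinayak et al., 2019). We also borrow unbiased estimation of polynomials from noisy attributes (Cesa-Bianchi et al., 2011b; Hazan & Koren, 2012), dual averaging (Nesterov, 2009), the use of an approximate risk as a mirror map (Shamir et al., 2014), the determinant argument behind Lewis weights (Lewis, 1978; Cohen & Peng, 2015), and high-frequency perturbations from deconvolution (Fan, 1991).

Our contributions are as follows.

- We give a polynomial-time algorithm with the rate in Table 1. It learns a smoothed risk from partial examples and uses complete examples only to correct it. A rule for rejecting high-leverage corrections yields a bound with no extra logarithm and no condition on the design.
- We prove a lower bound for learners that inspect the whole sample before deciding, adaptively, which examples to complete. It covers every $p_0<p$.
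- Together these results give the query complexity asked for by Sun & Yi (Theorem 4.2).

## 2. Preliminaries

We use the setting of Sun & Yi (2024) with their three norm bounds set to one. The pair $(x,y)\in\mathbb R^p\times\mathbb R^q$ has an unknown distribution with $\|x\|\le1$ and $\|y\|\le1$. The risk of a $p\times q$ matrix $W$ is $R(W)=\mathbb E\|W^{\mathsf T}x-y\|_1$. Assume $1\le p_0<p$ and $1\le q_0\le q$, and abbreviate $k=p_0$ and $s=p-p_0$.

An *$(m,T)$-learner* faces $T$ independent examples. It reads their entries adaptively and in any order, and it may return to earlier examples. From all but at most $m$ examples, it reads at most $p_0$ features and $q_0$ outcomes. It outputs $\hat W$ with $\|\hat W\|_F\le1$. Define
$$\mathcal E(m,T)=\inf_{\text{learners}}\ \sup_{\text{distributions}}\Big[\mathbb E R(\hat W)-\min_{\|W\|_F\le1}R(W)\Big],$$
and let $m^*(\epsilon,T)$ be the least $m$ with $\mathcal E(m,T)\le\epsilon$.

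Let $\mathbb B$ be the unit ball of $\mathbb R^p$ and $\mathbf e_j$ the $j$th unit vector. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Constants with subscripts are fixed. We set $1/0=\infty$.

## 3. Algorithms with Partial and Complete Observations

Throughout this section, $N=pq(m+2)$, $T\ge N^{C_0}$ and $\tau=C_1\delta$, where $C_0$ and $C_1$ are large enough. Until Theorem 3.4 we assume $\tau\le1$.

### 3.1. Univariate Outcomes

Let $q=1$, and write $r=w^{\mathsf T}x-y\in[-2,2]$ for the residual at $w\in\mathbb B$. We approximate $|r|$ by a convex polynomial whose curvature controls its error. Put
$$\ell(r)=\tau+|r|,\qquad a(r)=\tau^3/\ell(r)^2\le\tau,\qquad \psi(v)=\sqrt{1+v}-1 .$$

**Proposition 3.1.** *There is an even convex polynomial $P$ of degree at most $18/\tau$ with the following properties. Let $H(r)=|r|-P(r)$ and $e(r)=\operatorname{sign}(r)-P'(r)$. For $r,r+t\in[-2,2]$,*

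*(a). $|P'(r)|\le1$, $\ |e(r)|\le\min\{1,Ca(r)/\ell(r)\}$, $\ 0\le re(r)\le Ca(r)$, and $0\le H(r)\le\int_{-2}^2|e|\le C\tau$;*

*(b). $P(r+t)-P(r)-P'(r)t\ge c\,a(r)\,\psi\big(t^2/\ell(r)^2\big)$;*

*(c). $|f^{(i)}(r)|\le4(C/\tau)^i$ for $f\in\{P,P'\}$ and all $i\ge0$.*

*The constants here do not depend on $C_1$.*

**Proposition 3.2.** *Let $w\in\mathbb B$ and $f\in\{P,P'\}$. From $y$ and at most $k-1$ randomly chosen features of an example, one can compute in polynomial time a variable $Z$ such that, conditionally on the example,*
$$|\mathbb EZ-f(r)|\le4/T,\qquad \mathbb EZ^2\le16\sqrt T .$$

Define the smoothed risk $S(w)=\mathbb EP(w^{\mathsf T}x-y)$ and its Bregman divergence
$$D(w',w)=S(w')-S(w)-\langle\nabla S(w),w'-w\rangle .$$
By Proposition 3.2, partial examples suffice to estimate $S$ and $\nabla S$, and to minimize a linear function plus a positive multiple of $S$. In Algorithm 1, the symbol $\approx$ denotes such a computation on fresh partial examples. Lemma A.1 gives its accuracy.

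> **Algorithm 1** Corrected Dual Averaging
>
> **If** $m<p$, **return** $\hat w\approx\operatorname{argmin}_{\mathbb B}S$.
>
> **Initialize:** $n=\sqrt{pm}$, $\theta_1=0$.
>
> **For** $t=1,\dots,m$:
> 1. $w_t\approx\operatorname{argmin}_{w\in\mathbb B}\{\langle\theta_t,w\rangle+(n+1)S(w)\}$.
> 2. $\hat g_t\approx\nabla S(w_t)$, projected onto $\mathbb B$.
> 3. Read the complete example $(x_t,y_t)$. Set $r_t=w_t^{\mathsf T}x_t-y_t$ and $v_t=e(r_t)x_t$.
> 4. $\hat\Gamma_t\approx\Gamma_t\triangleq\max_{w\in\mathbb B}\{-\langle v_t,w-w_t\rangle-nD(w,w_t)\}$.
> 5. Set $\kappa_t=1$ if $\hat\Gamma_t\le r_te(r_t)$, and $\kappa_t=0$ otherwise.
> 6. $\theta_{t+1}=\theta_t+\hat g_t+\kappa_tv_t$.
>
> **Return** $\hat w=\frac1m\sum_{t=1}^mw_t$.

The vector $v_t$ removes the smoothing bias from $\nabla S(w_t)$. Its norm can be of order one, so the usual Euclidean analysis gives only $1/\sqrt m$. However, large corrections come from small residuals, and small residuals make $S$ curved. This is why $S$ also serves as the mirror map. Step 5 compares the cost $\Gamma_t$ of applying a correction with the bias $r_te(r_t)$ of omitting it.

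**Theorem 3.3.** *The output of Algorithm 1 satisfies*
$$\mathbb ER(\hat w)-\min_{\mathbb B}R\le C\delta\min\{1,\sqrt{p/m}\}.$$

### 3.2. Multivariate Outcomes

With several outcomes, the Frobenius norm must be shared among the columns of $W$. Algorithm 2 learns this allocation from the same $m$ complete examples. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

> **Algorithm 2** Multivariate Regression with Norm Allocation
>
> **Initialize:** $\mathcal G=\{\sqrt{i/N^4}:i=0,\dots,N^4\}$. Let $\hat{\mathbb E}$ be the average over the $m$ complete examples if $m\ge p$, and the zero functional otherwise.
>
> **For** each outcome $l$ and each $b\in\mathcal G\setminus\{0\}$:
> 1. Run Algorithm 1 with the outcome $y^{l,b}=\operatorname{clip}(y_l/b)$, obtaining $w_{l,b}$.
> 2. With $S$ the smoothed risk for this outcome, compute
> $$\hat F_{l,b}\approx b\big[S(w_{l,b})-S(0)+\hat{\mathbb E}\{H(w_{l,b}^{\mathsf T}x-y^{l,b})-H(-y^{l,b})\}\big].$$
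>
> Set $w_{l,0}=0$ and $\hat F_{l,0}=0$. By dynamic programming, minimize $\sum_l\hat F_{l,b_l}$ over $b_l\in\mathcal G$ with $\sum_lb_l^2\le1$.
>
> **Return** the matrix with columns $b_lw_{l,b_l}$.

**Theorem 3.4.** *For every $m\ge0$ and $T\ge\{pq(m+2)\}^{C_0}$,*
$$\mathcal E(m,T)\le C\sqrt q\,\min\Big\{\delta,\ \delta\sqrt{\frac pm},\ \frac1{\sqrt m}\Big\}.$$
*The bound is attained in time polynomial in $T$ by a learner that completes the first $m$ examples and reads at most one outcome of each other example.*

The proof does not use the bound on $\|y\|$. It therefore extends to every loss $\sum_lL(\hat y_l,y_l)$ with $L$ convex and 1-Lipschitz in its first argument, including the quantile and hinge losses. To see this, replace $y_l$ by a random $y_l'\in[-1,1]$ with $\mathbb P(y_l'\le t\mid y_l)=\{1+\partial_t^+L(t,y_l)\}/2$ for $-1\le t<1$. Then $\mathbb E(|t-y_l'|\mid y_l)-L(t,y_l)$ is constant on $[-1,1]$.

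## 4. Lower Bound and Query Complexity

**Theorem 4.1.** *Let $p_*=\max\{p-p_0,\ p/\log(\mathrm e+m/p)\}$. For every $m\ge0$ and $T\ge p$, even if $q_0=q$,*
$$\mathcal E(m,T)\ge c\sqrt q\,\min\Big\{\delta,\ \delta\sqrt{\frac{p_*}m},\ \frac1{\sqrt m}\Big\}.$$

The proof plants many small median problems, each at scale $\delta$. The noise in each is slightly skewed, and the direction of the skew is essentially invisible from any $p_0$ features. The learner must find each direction from complete examples.

Combining the two bounds gives our main result.

**Theorem 4.2.** *Let $\epsilon>0$ and $T\ge\{pq(2+1/\epsilon)\}^{C}$.*

*(a). If $\epsilon\ge C\sqrt q\,\delta$, then $m^*(\epsilon,T)=0$.*

*(b). If $\epsilon\le c\sqrt q\,\delta$, then $c\,m_0/\Delta\le m^*(\epsilon,T)\le Cm_0$, where*
$$m_0=\frac q{\epsilon^2}\min\Big\{1,\ \frac p{p_0^2}+\frac{p-p_0}{p_0\log T}\Big\},\qquad \Delta=\min\Big\{\frac p{p-p_0},\ \log\Big(\mathrm e+\frac{\sqrt q\,\delta}\epsilon\Big)\Big\}.$$

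The factor $\Delta$ is bounded whenever a fixed fraction of the features is missing. Part (b) has three notable regimes.

- If $p_0\le\max\{\sqrt p,\ p/\log T\}$, then $m^*\asymp q/\epsilon^2$. As $\epsilon$ crosses the threshold, the partial examples go from being sufficient to saving only a constant factor.
- If $p_0=p/2$, then $m^*\asymp q/(\epsilon^2\min\{p,\log T\})$. The saving is logarithmic in $T$ until $T$ is exponential in $p$.
- If $p_0=p-1$, then $m^*$ is $q/(p\epsilon^2)$ up to the logarithm in $\Delta$. A polynomial sample already saves a factor $p$.

## 5. Discussion

Complete observations remove the error floor of least absolute deviations regression, and Theorem 4.2 gives their price. In the worst case, adaptive selection of the complete examples gains at most a factor $O(\Delta)$. Missing outcomes do not affect the order of the answer, since our bounds are the same for $q_0=1$ and $q_0=q$.

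Two questions remain. We have not closed the logarithmic gap when $p_0/p\to1$. Also, the upper bound requires $T$ to exceed a fixed polynomial, whose large exponent we have not optimized. When $T$ is comparable to $m$, the sampling error of the partial examples must also enter the rate.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 382, 2023.

Ben-David, S. and Dichterman, E. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56, 1998.

Bullins, B., Hazan, E., and Koren, T. The limits of learning with missing data. *NeurIPS*, 2016.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12, 2011a.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57, 2011b.

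Chen, X. and Dereziński, M. Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*, 2021.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

Nesterov, Y. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

Neyman, J. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 33, 1938.

Parulekar, A., Parulekar, A., and Price, E. L1 regression with Lewis weights subsampling. *APPROX/RANDOM*, 2021.

Risebrow, B. M. and Berrett, T. B. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

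Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Sun, Y. and Yi, G. Y. Regression learning with limited observations of multivariate outcomes and features. *ICML*, 2024.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

# Supplementary Material

Section A.1 proves the upper bounds. Section A.2 proves the lower bound and Theorem 4.2. The lemmas and propositions are proved in Section A.3.

## A. Technical Proofs

### A.1. Proofs of Theorems 3.3 and 3.4

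Put $\epsilon_1=\tau\min\{1,\sqrt{p/m}\}$, and note that $\epsilon_1\ge1/N$. Call a random variable *negligible* if its mean absolute value is at most $N^CT^{-1/16}$, with $C$ independent of $C_0$. A sum of $N^{O(1)}$ negligible terms is negligible. For large $C_0$ it contributes at most $\epsilon_1$.

**Lemma A.1.** *Each of the following can be done with $O(T^{3/4})$ partial examples.*

*(a). Given $w\in\mathbb B$, estimate $S(w)$ and $\nabla S(w)$ with negligible error.*

*(b). Given $f=\langle\theta,\cdot\rangle+n'S$ with $\|\theta\|\le 2N$ and $0\le n'\le2N$, find $w\in\mathbb B$ such that $\max_{w'\in\mathbb B}\langle\nabla f(w),w-w'\rangle$, and hence $f(w)-\min_{\mathbb B}f$, is negligible.*

*(c). Estimate $\Gamma_t$ with negligible error.*

The algorithms make $N^{O(1)}$ such calls, so $T-m$ partial examples suffice for large $C_0$.

**Lemma A.2.** *Fix $w\in\mathbb B$ and $n>0$. For a random example, let $r=w^{\mathsf T}x-y$ and*
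$$\Gamma=\max_{w'\in\mathbb B}\{-e(r)x^{\mathsf T}(w'-w)-nD(w',w)\}.$$
*Then $\mathbb E\min\{\Gamma,\,re(r)\}\le C\tau p/n$.*

*Proof of Theorem 3.3.* Let $w^*$ minimize $R$ on $\mathbb B$. Proposition 3.1(a) gives $0\le R-S\le C\tau$. This settles the case $m<p$, and it also gives
$$S(w^*)-\min_{\mathbb B}S\le C\tau.\tag{2}$$

Suppose $m\ge p$. Let $f_t=\langle\theta_t,\cdot\rangle+(n+1)S$, and let $w_{m+1}$ minimize $f_{m+1}$ exactly. Put $g_t=\hat g_t+\kappa_tv_t$, $u_t=w_{t+1}-w_t$ and $D_t=D(w_{t+1},w_t)$. The inequalities below hold up to negligible terms.

By Lemma A.1(b), $f_t(w_{t+1})\ge f_t(w_t)+(n+1)D_t$. Hence
$$\begin{aligned}
f_{t+1}(w_{t+1})-f_t(w_t)&\ge\langle g_t,w_t\rangle+\{\langle\nabla S(w_t),u_t\rangle+D_t\}+\{\kappa_t\langle v_t,u_t\rangle+nD_t\}\\
&\ge\langle g_t,w_t\rangle+S(w_{t+1})-S(w_t)-\kappa_t\Gamma_t .
\end{aligned}$$
Sum over $t$, and use $f_1=(n+1)S$, $f_{m+1}(w_{m+1})\le f_{m+1}(w^*)$ and (2). This gives
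$$\sum_t\langle g_t,w_t-w^*\rangle\le C(n+1)\tau+\sum_t\kappa_t\Gamma_t.\tag{3}$$

Let $r_t^*=w^{*\mathsf T}x_t-y_t$ and $\varsigma_t=P'(r_t)+\kappa_te(r_t)$. Since $\varsigma_t$ equals $P'(r_t)$ or $\operatorname{sign}(r_t)$, we have $|\varsigma_t|\le1$. Also $\varsigma_tr_t=|r_t|-(1-\kappa_t)r_te(r_t)$. The example $(x_t,y_t)$ is independent of $w_t$, so
$$\begin{aligned}
\mathbb E\langle g_t,w_t-w^*\rangle&\ge\mathbb E\{\varsigma_t(r_t-r_t^*)\}\\
&\ge\mathbb ER(w_t)-R(w^*)-\mathbb E\{(1-\kappa_t)r_te(r_t)\}.
\end{aligned}\tag{4}$$

Step 5 of the algorithm ensures that
$$\kappa_t\Gamma_t+(1-\kappa_t)r_te(r_t)\le\min\{\Gamma_t,r_te(r_t)\}+|\hat\Gamma_t-\Gamma_t|.$$
Combine this with (3), (4), Lemma A.2 applied conditionally on $w_t$, and the convexity of $R$. We obtain
$$\mathbb ER(\hat w)-R(w^*)\le C\tau\Big(\frac{n+1}m+\frac pn\Big)\le C\epsilon_1.\qquad\square$$

*Proof of Theorem 3.4.* The loss is $\sqrt q$-Lipschitz in $W$ for the Frobenius norm. Thus $\hat W=0$ has excess risk at most $\sqrt q$, and projected stochastic subgradient descent on the complete examples has excess risk at most $C\sqrt{q/m}$. These two bounds prove the theorem when $\tau>1$. When $\tau\le1$, it remains to show that Algorithm 2 has excess risk at most $C\sqrt q\,\epsilon_1$.

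Let $F_l(w)=\mathbb E(|w^{\mathsf T}x-y_l|-|y_l|)$. For $w\in\mathbb B$ and $b>0$,
$$F_l(bw)=b\,\mathbb E\big(|w^{\mathsf T}x-y^{l,b}|-|y^{l,b}|\big).\tag{5}$$
For each fixed $b$, Theorem 3.3 therefore gives
$$\mathbb EF_l(bw_{l,b})\le\min_{\|w\|\le b}F_l(w)+Cb\epsilon_1.\tag{6}$$

Define $Z_l=\sup_{w\in\mathbb B,\,b>0}|(\hat{\mathbb E}-\mathbb E)H(w^{\mathsf T}x-y^{l,b})|$. We claim that $\mathbb EZ_l^2\le C\epsilon_1^2$. For $m<p$ this follows from $|H|\le C\tau$. For $m\ge p$, write
$$H(r)=H(-2)+\int_{-2}^2e(t)\mathbf 1\{r>t\}\,dt .$$
Each set $\{w^{\mathsf T}x-\operatorname{clip}(y_l/b)>t\}$ is a fixed Boolean combination of three halfspaces of $\mathbb R^{p+1}$, so these sets have VC dimension $O(p)$. For a class of VC dimension $V$, the largest deviation of empirical from true probabilities has mean at most $C\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23). Its variance is at most $1/m$ by bounded differences. Since $\int|e|\le C\tau$, the claim follows.

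By (5), simultaneously for all feasible allocations and up to a negligible term,
$$\Big|\sum_l\{\hat F_{l,b_l}-F_l(b_lw_{l,b_l})\}\Big|\le2\sum_lb_lZ_l\le2\Big(\sum_lZ_l^2\Big)^{1/2}.$$
The right side has mean at most $C\sqrt q\,\epsilon_1$. So the selected allocation is, in expectation, within $C\sqrt q\,\epsilon_1$ of any fixed one.

Fix the allocation obtained by rounding down the column norms of an optimal matrix to $\mathcal G$. Rounding costs at most $q/N^2\le\epsilon_1$. Summing (6) and using $\sum_lb_l\le\sqrt q$ completes the proof. $\square$

### A.2. Proofs of Theorems 4.1 and 4.2

For $(z,v)\in\mathbb Z^d\times(\mathbb Z+\frac12)$, write $r=v-\sum_jz_j$.

**Lemma A.3.** *There are universal constants $K\ge1$ and $c_1\in(0,1]$ with the following property. Let $1\le h\le d\le T$ and $T\ge2$. There is $\Lambda$ with $c(1+\sqrt{h/\log T})\le\Lambda\le d$ such that, for every $J\subset[d]$, some signed measure $\mu$ on pairs $(z,v)$ satisfies:*

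*(a). $|\mu|$ is a probability measure, $\mu$ has total mass zero, and $\int\operatorname{sign}(r)\,d\mu\ge c_1$;*

*(b). on its support, $\|z\|^2\le Kd$, $\|z_J\|^2\le K|J|$ and $|r|\ge\Lambda/2$;*

*(c). every decision tree that sees $v$ and reads at most $d-h$ coordinates of $z$ has $\sum_{\text{leaves}}|\mu(\text{leaf})|\le1/T$.*

*Proof of Theorem 4.1.* It suffices to treat $q=1$. Indeed, give all $q$ outcomes the value $y/\sqrt q$. The risk of a matrix with columns $w_l$ is then at least $\sqrt q$ times the univariate risk of $\sum_lw_l/\sqrt q\in\mathbb B$, with equality for equal columns. We may also let $y$ be unbounded, since clipping it to $[-1,1]$ does not change loss differences on $\mathbb B$.

*Step 1: the distributions.* Apply Lemma A.3 with $h=\min\{k,\lceil s/2\rceil\}$ and $d=k+h\le p$. Set
$$\beta=\frac{c_1}{32},\qquad c_2=\frac{c_1}{16},\qquad\alpha=\frac\beta{4\sqrt K\,d},\qquad\omega=\frac{\alpha\Lambda}2 .$$
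Since $d\le2k$ and $h\ge ks/(2p)$, we have $c\delta\le\omega\le1/8$. Define
$$n_0=\max\Big\{1,\Big\lfloor\frac s2\Big\rfloor,\Big\lfloor\frac d{\log(\mathrm e+m/d)}\Big\rfloor\Big\},\qquad n=\min\Big\{n_0,\Big\lfloor\frac1{4\omega^2}\Big\rfloor\Big\},$$
and $\eta=c_2\min\{1,\sqrt{n/(m+1)}\}$. Either $s\ge p/2$ or $d\ge p/2$, so $n_0\ge cp_*$. Let $I$ consist of the last $n$ coordinates of $[p]$, and take $\mu$ for $J=I\cap[d]$.

Define a law $Q_0$ of $(i,z,r)$ as follows. Draw $i$ uniformly from $I$ and, independently, $(z,r')$ from $|\mu|$. Let $r$ be $r'$, $-r'$, $\Lambda/2$ or $-\Lambda/2$, with probability $1/4$ each. For $\sigma\in\{\pm1\}^I$, keep $i$ uniform and put
$$Q_\sigma(\cdot\mid i)=Q_0(\cdot\mid i)+\eta\sigma_i\mu/4 .$$
This is a probability law with $|dQ_\sigma/dQ_0-1|\le\eta$.

Pad $\bar z=\beta z/\sqrt{Kd}$ and $\sigma$ with zeros to vectors in $\mathbb R^p$. With $w_0=\mathbf 1_{[d]}/(2\sqrt d)$, the example is
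$$x=(\mathbf e_i+\bar z)/2,\qquad y=w_0^{\mathsf T}x+\alpha r=w_{0,i}/2+\alpha v .$$
Then $\|x\|\le1$. Draw $\sigma$ uniformly and fix the learner's internal randomness. Reveal $(i,v)$ for every example at no cost. Reading a feature then reveals at most one coordinate of $z$.

*Step 2: information about $\sigma$.* Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the laws of the transcript. Let $V_t$ be the set of values of example $t$ that are consistent with it. The probability of a transcript is $\prod_tQ_\sigma(V_t)$, so
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)=\sum_{t=1}^T\mathbb E_\sigma\log\frac{Q_\sigma(V_t)}{Q_0(V_t)}.$$

Condition on all examples other than $t$. The possible sets $V_t$ are then the leaves of a decision tree. Bounding KL by the $\chi^2$ divergence, the $t$th term is at most
$$\eta\sum_{\text{leaves }V}|Q_\sigma(V)-Q_0(V)|.$$
Leaves with at most $k$ reads contribute at most $\eta^2/T$, by Lemma A.3(c). The other leaves contribute at most $2\eta^2$ times their $Q_\sigma$-probability. At most $m$ examples have more than $k$ reads, and hence $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\eta^2(2m+1)$.

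This also bounds the mutual information between $\sigma$ and the transcript. Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$. Independence of the $\sigma_i$ and Pinsker's inequality give $\frac12\sum_i\mathbb E\bar\sigma_i^2\le\eta^2(2m+1)$. Therefore
$$\frac1n\sum_i\mathbb E|\bar\sigma_i|\le2c_2.\tag{7}$$

*Step 3: the learner gains little over $w_0$.* The loss of $w_0+u$ minus the loss of $w_0$ is
$$L_u=-\operatorname{sign}(r)\,u^{\mathsf T}x+2\{\operatorname{sign}(r)\,u^{\mathsf T}x-\alpha|r|\}_+.\tag{8}$$
Let $A_i(u)=\mathbb E_{Q_0}\{(|u^{\mathsf T}x|-\omega)_+\mid i\}$. Under $Q_0$ and given $(i,z)$, the variable $r$ is symmetric, and $\alpha|r|\ge\omega$ with equality at least half of the time. Given $i$, the first term of (8) thus has mean zero and the second has mean in $[A_i/2,A_i]$. Also,
$$\Big|\int L_u\,d\mu\Big|\le\int|u^{\mathsf T}x|\,d|\mu|\le\omega+A_i .$$

For $u=\hat w-w_0$, the posterior mean of $\mathbb E_{Q_\sigma}(L_u\mid i)$ is therefore at least
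$$A_i/2-\eta|\bar\sigma_i|(\omega+A_i)/4\ \ge\ -\eta\omega|\bar\sigma_i|/4 .$$
By (7),
$$\mathbb E\{R(\hat w)-R(w_0)\}\ge-c_2\eta\omega/2.\tag{9}$$

*Step 4: the optimum gains more.* Take $u=\omega\sigma$. Then $\|w_0+u\|\le1$ and $u^{\mathsf T}x=\omega(\sigma_i+\zeta)/2$, where $\zeta=\sigma^{\mathsf T}\bar z$. Thus $(|u^{\mathsf T}x|-\omega)_+\le\frac\omega2(|\zeta|-1)_+$.

This vanishes if $n=1$. It also vanishes if $n\le\lfloor s/2\rfloor$, because then $J$ is empty. Otherwise $n\le d/\log(\mathrm e+m/d)$. In that case $\|\bar z_J\|^2\le\varrho\triangleq\beta^2n/d$, and Hoeffding's inequality over $\sigma$ gives, for each fixed $z$,
$$\mathbb E(|\zeta|-1)_+\le2\varrho\,\mathrm e^{-1/(2\varrho)}\le2\beta^2\sqrt{\frac n{\mathrm ed+m}}\le\frac{2\beta^2\eta}{c_2}.$$
So in all cases the average of $A_i(\omega\sigma)$ over $\sigma$ is at most $\beta^2\eta\omega/c_2$.

By (8) and $dQ_\sigma/dQ_0\le2$,
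$$\mathbb E_{Q_\sigma}(L_u\mid i)\le-\frac{\eta\sigma_i}4\int\operatorname{sign}(r)\,u^{\mathsf T}x\,d\mu+2A_i(u).$$
The average of $\sigma_iu^{\mathsf T}x$ over $\sigma$ is $\omega(1+\bar z_i)/2$, and $|\bar z_i|\le\beta$. Hence
$$\mathbb E\{R(w_0+\omega\sigma)-R(w_0)\}\le-\eta\omega\Big(\frac{c_1-\beta}8-\frac{2\beta^2}{c_2}\Big).\tag{10}$$

Subtracting (10) from (9) shows that the average excess risk is at least $15c_1\eta\omega/256$. Finally,
$$\eta\omega\ge c\min\Big\{\omega,\ \omega\sqrt{\frac{n_0}{m+1}},\ \frac1{\sqrt{m+1}}\Big\}.$$
The theorem follows from $\omega\ge c\delta$, $n_0\ge cp_*$ and $\delta\le3$. $\square$

*Proof of Theorem 4.2.* Part (a) is Theorem 3.4 with $m=0$. For (b), note that $m_0\asymp q\min\{1,p\delta^2\}/\epsilon^2$ and $m_0\ge1$. Theorem 3.4 with $m=\lceil Cm_0\rceil$ gives the upper bound.

Now apply Theorem 4.1 at $m=m^*$. Since $\epsilon\le c\sqrt q\,\delta$ with $c$ small, the minimum there is not attained by $\delta$. It follows that $m^*\ge cm_0p_*/p$. The upper bound gives $m^*/p\le Cq\delta^2/\epsilon^2$, so $p/p_*\le C\Delta$. $\square$

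### A.3. Proofs of Propositions 3.1–3.2 and Lemmas A.1–A.3

*Proof of Proposition 3.1.* Let $\mathsf C$ be the Chebyshev polynomial of degree $2j$, where $j=\lceil4/\tau\rceil$. The number $\mathsf C(\mathrm i\tau/4)$ is real, with modulus $\cosh\{2j\operatorname{arsinh}(\tau/4)\}\ge2$. Thus
$$U(r)=\frac{1-\mathsf C(r/4)/\mathsf C(\mathrm i\tau/4)}{\tau^2+r^2}$$
is an even real polynomial, and its numerator lies in $[1/2,3/2]$ on $[-4,4]$.

Define $P$ by $P(0)=P'(0)=0$, with $P''$ proportional to $U^2$ and $P'(4)=1$. Its degree is $4j-2\le18/\tau$. On $[-4,4]$ we have $|P'|\le1$, $|P|\le4$ and $P''(r)\asymp\tau^3/\ell(r)^4$.

(a). For $r>0$, we have $e(r)=\int_r^4P''\in[0,\min\{1,C\tau^3/\ell(r)^3\}]$. The claims follow because $e$ is odd and $H(r)=\int_0^re$.

(b). At points of $[-2,2]$ within distance $\ell(r)$ of $r$, we have $P''\ge ca(r)/\ell(r)^2$. Taylor's formula gives the lower bound $ca(r)\min\{t^2/\ell(r)^2,|t|/\ell(r)\}$. Now use $\psi(v)\le\min\{v,\sqrt v\}$.

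(c). The case $i=0$ is clear. Let $d_0=\lfloor18/\tau\rfloor$. Bernstein's bound for a polynomial outside an interval gives $|f(\zeta)|\le4\exp(Cd_0|\operatorname{Im}\zeta|)$ when $|\operatorname{Re}\zeta|\le3$. For $1\le i\le d_0$, Cauchy's estimate on the circle of radius $i/d_0$ about $r$ yields
$$|f^{(i)}(r)|\le4\,i!\,(d_0/i)^i\mathrm e^{Ci}\le4(\mathrm e^Cd_0)^i.$$
Higher derivatives vanish. $\square$

*Proof of Proposition 3.2.* Let $L=\log T$. Note that $1/\tau\le k/C_1$, and so $k\ge C_1$. We may assume $w\ne0$.

*Case 1: $L\ge k/100$.* The degree of $f$ is at most $k-1$. Draw that many independent indices $j$ with probabilities $w_j^2/\|w\|^2$. Each gives an unbiased estimate $\|w\|^2x_j/w_j-y$ of $r$ with second moment at most $4$. Call these estimates $\rho_1,\rho_2,\dots$, and put
$$Z=\sum_i\frac{f^{(i)}(0)}{i!}\rho_1\cdots\rho_i .$$
Then $\mathbb EZ=f(r)$. By Proposition 3.1(c), $(\mathbb EZ^2)^{1/2}\le4\mathrm e^{2C/\tau}\le4T^{1/4}$ for large $C_1$.

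*Case 2: $L<k/100$.* Select each feature $j$ independently with probability $\pi_j$, and let $b_j$ be the indicator of selection. Put $t_j=w_jx_j$ and $V=\sum_{j:w_j\ne0}t_j^2(1-\pi_j)/\pi_j$. We choose the $\pi_j$ so that
$$V\le400L\delta^2,\qquad\mathbb P\Big(\sum_jb_j\ge k\Big)\le T^{-3}.\tag{11}$$

If $k\le0.99p$, take $\pi_j=\min\{1,kw_j^2/4\}$. Then $V\le4/k\le400L\delta^2$, and Chernoff's bound gives probability at most $(\mathrm e/4)^k\le T^{-3}$.

If $k>0.99p$, let $s'=\max\{s,L\}\le p/100$. At least $p/2$ indices have $w_j^2\le2/p$. Give them $\pi_j=1-50s'/p\ge1/2$, and give the others $\pi_j=1$. Then $V\le200s'/p^2\le200L\delta^2$. The number of unselected features has mean at least $25s'$, so it is at most $s$ with probability at most $\mathrm e^{-11s'}\le T^{-3}$. This proves (11).

Let $\mathsf S_j$ be the operator that shifts the argument of a polynomial by $t_j$. Define
$$Z_0=\Big[\prod_{j:w_j\ne0}\Big\{\mathrm{Id}+\frac{b_j}{\pi_j}(\mathsf S_j-\mathrm{Id})\Big\}f\Big](-y).$$
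This uses only selected features, and it can be computed by updating the coefficients of $f$ one factor at a time.

Each factor equals $\mathsf S_j+\xi_j(\mathsf S_j-\mathrm{Id})$, where the $\xi_j=b_j/\pi_j-1$ are independent and centered. Expanding the product gives $\mathbb EZ_0=f(r)$. The coefficient of $\prod_{j\in A}\xi_j$ is a mixed difference of $f$ within $[-2,2]$, since $\sum_j|t_j|\le1$. Its modulus is at most $4(C/\tau)^{|A|}\prod_{j\in A}|t_j|$. By orthogonality and (11), for large $C_1$,
$$\mathbb EZ_0^2\le16\exp(C^2V/\tau^2)\le16\sqrt T .$$

Set $Z=Z_0$ if fewer than $k$ features are selected. Otherwise read no feature and set $Z=0$. By Cauchy–Schwarz, the bias is at most $4T^{1/4}T^{-3/2}\le4/T$. $\square$

*Proof of Lemma A.1.* Proposition 3.2 with $f=P$ estimates $S(w)$. For the gradient, take $f=P'$ and multiply $Z$ by $p\,x_j\mathbf e_j$, where $j$ is an independent uniform index. Both estimates read at most $k$ features. They have bias at most $4/T$ and second moment at most $16p\sqrt T$. Averaging $\lceil T^{3/4}\rceil$ copies proves (a).

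For (b), run $\lceil T^{3/4}\rceil$ steps of averaged projected stochastic gradient descent. Its expected suboptimality is at most the root mean square gradient bound divided by the square root of the number of steps, plus twice the gradient bias. This gives $\mathbb E\{f(w)-\min f\}\le N^CT^{-1/8}$.

Since $P''\le C/\tau\le Cp$, the gradient of $f$ is $N^C$-Lipschitz. Comparing $w$ with $w+t(w'-w)$ gives, for all $w'\in\mathbb B$ and $0<t\le1$,
$$\langle\nabla f(w),w-w'\rangle\le\{f(w)-\min f\}/t+2N^Ct .$$
Take $t=T^{-1/16}$.

For (c), let $f=\langle v_t-n\nabla S(w_t),\cdot\rangle+nS$, so that $\Gamma_t=f(w_t)-\min_{\mathbb B}f$. Replacing $\nabla S(w_t)$ by $\hat g_t$ changes this quantity by at most $2n\|\hat g_t-\nabla S(w_t)\|$. Now apply (a) and (b). $\square$

*Proof of Lemma A.2.* Write $a=a(r)$ and $z=x/\ell(r)$. Define a finite measure $\nu$ by $\int\phi\,d\nu=(n/\tau)\,\mathbb E\{a\,\phi(z)\}$. By Proposition 3.1, there are constants $c_3\le C_3$ such that $re(r)\le C_3a$ and
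$$\Gamma\le\sup_u\Big\{C_3a|z^{\mathsf T}u|-c_3\tau\,\Phi(u)\Big\},\qquad\Phi(u)=\int\psi\big((z'^{\mathsf T}u)^2\big)\,d\nu(z').\tag{12}$$

Work in the span of the support of $\nu$, which contains $z$ almost surely. Maximize
$$\log\det M-\int\psi(z^{\mathsf T}Mz)\,d\nu$$
over positive definite $M$. A maximizer exists, because the integral grows at least like a positive multiple of $\|M\|^{1/2}$, while $\log\det M\to-\infty$ near singular matrices.

Put $\lambda(z)=z^{\mathsf T}Mz$. Stationarity gives
$$M^{-1}=\int\psi'(\lambda)\,zz^{\mathsf T}d\nu .$$
Multiplying by $M$ and taking traces yields $\int\lambda\psi'(\lambda)\,d\nu\le p$. Since $\psi'(\lambda)=1/(2\sqrt{1+\lambda})$,
$$\int\min\{1,\lambda\}\,d\nu\le3p.\tag{13}$$

Let $|u|_M^2=u^{\mathsf T}M^{-1}u$, so that $|z^{\mathsf T}u|\le\sqrt\lambda\,|u|_M$. If $|u|_M\le1$, concavity of $\psi$ gives $\psi((z^{\mathsf T}u)^2)\ge\psi'(\lambda)(z^{\mathsf T}u)^2$, and hence $\Phi(u)\ge|u|_M^2$. The function $\Phi$ is convex with $\Phi(0)=0$, so $\Phi(u)\ge|u|_M$ when $|u|_M\ge1$. By (12),
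$$\Gamma\le\sup_{t\ge0}\big\{C_3a\sqrt\lambda\,t-c_3\tau\min(t^2,t)\big\}.$$

Suppose $\lambda\le(c_3/C_3)^2$. Since $a\le\tau$, the supremum is attained at some $t\le1$, and it is at most $C_3^2a^2\lambda/(4c_3\tau)\le Ca\lambda$. For larger $\lambda$, we have $re(r)\le C_3a\le Ca\min\{1,\lambda\}$. In both cases
$$\min\{\Gamma,re(r)\}\le Ca\min\{1,\lambda\}.$$
Take expectations and use (13). $\square$

*Proof of Lemma A.3.* Let $b(r)=\sin^2(\pi r/4)/r^2$. On $\mathbb Z+\frac12$, let $g(r)$ be the positive multiple of $\sin(\pi r)b(r)$ with $\sum|g|=1$. The Fourier transform of $b$ is supported in $[-\pi/2,\pi/2]$, so Poisson summation gives
$$\sum_rg(r)\mathrm e^{\mathrm i\xi r}=0\qquad\text{for }|\xi|\le\pi/2.\tag{14}$$
Moreover, $\gamma\triangleq\sum_r\operatorname{sign}(r)g(r)$ is positive. Indeed, it is a positive multiple of $\sum_{j\ge0}(-1)^jb(j+\frac12)$. The first three terms sum to more than $0.34$, and the remaining negative terms have total size at most $3.5^{-2}+1/7<0.23$.

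We use two constructions, depending on a large constant $C_4$.

*Case 1: $h\ge C_4\log T$.* Let $\Lambda$ be the largest odd integer not exceeding $\sqrt{h/(C_4\log T)}$. Let $g_\Lambda$ be the image of $g$ under $r\mapsto\Lambda r$, and put $\mu(z,v)=2^{-d}g_\Lambda(r)$ for $z\in\{0,1\}^d$. Properties (a) and (b) are immediate.

For (c), pad the tree to exactly $d-h$ distinct reads, which can only increase the sum. For each $v$ there is then one leaf per string of answers. Summing over the strings and over $v$ gives $\|g_\Lambda*\mathrm{Bin}(h,\frac12)\|_1$.

By (14) and Fourier inversion, every value of this convolution has modulus at most
$$\max_{\pi/(2\Lambda)\le|\xi|\le\pi}|\cos(\xi/2)|^h\le\exp\{-\pi^2h/(32\Lambda^2)\}\le T^{-C_4/4}.$$
Since $|g(r)|\le C/r^2$, the points of modulus above $CT\Lambda+h$ contribute at most $1/(2T)$. There are $O(T^2)$ other points, so (c) holds for large $C_4$.

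*Case 2: $h<C_4\log T$.* Take $\Lambda=1$. Call a signed measure *null* if, for each $j$, summing over $z_j$ with $v$ and the other coordinates fixed gives zero. A null measure vanishes on every leaf in (c), and it has total mass zero.

Let $\phi$ be the probability mass function on $\mathbb Z$ proportional to $\{\sin(\pi j/12)/j\}^6$, extended continuously at $0$. On $[-\pi,\pi]$, its Fourier series vanishes outside $[-\pi/2,\pi/2]$. By (14), $g*\phi=0$. Hence
$$\mu_0(z,v)=g\Big(v-\sum_jz_j\Big)\prod_j\phi(z_j)$$
is null and satisfies (a). Its support is unbounded, so we truncate it in a way that preserves nullity.

For $l\ge0$, let $E_l=\{j\in\mathbb Z:2^l\le|j|<2^{l+1}\}$. Then $\phi(E_l)\le C_5\,32^{-l}$. A *class* is a pair $o=(I,l)$, where $I$ is a nonempty member of $\{J,[d]\setminus J\}$. For a large constant $\lambda_0$, define the count and the cap of this class by
$$X_o(z)=\#\{j\in I:z_j\in E_l\},\qquad n_o=4C_5\lambda_0|I|\,8^{-l}.$$
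If $X_o\le n_o$ for all classes, then $\|z_I\|^2\le\sum_l4^{l+1}n_{(I,l)}\le32C_5\lambda_0|I|$ for both choices of $I$. This gives (b).

For a fixed class, let $\mathsf U_j$ be the pushforward under the map that sets $z_j$ to $0$ when $z_j\in E_l$, leaving $v$ and the other coordinates unchanged. It acts on a single coordinate, so it preserves nullity. So does
$$\Pi_o=\sum_{A\subset I,\ |A|\le n_o}\ \prod_{j\in A}(\mathrm{Id}-\mathsf U_j)\prod_{j\in I\setminus A}\mathsf U_j .$$

On a point mass, only sets $A\subset\{j:z_j\in E_l\}$ contribute. If $X_o\le n_o$, the point mass is therefore unchanged. Otherwise its image has total variation at most $3^{X_o}$ and is supported where the count is at most $n_o$. The counts of the other classes never change.

Let $\Pi$ be the composition of all the $\Pi_o$. Only finitely many act nontrivially on a given point mass. The total variation between that point mass and its image is at most
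$$Y(z)=\sum_{\mathcal O}\prod_{o\in\mathcal O}4^{X_o}\mathbf 1\{X_o>n_o\},$$
where the sum runs over finite nonempty sets of classes.

For $o=(I,l)$, put $\lambda_o=\lambda_04^l$ and $n_o'=\lfloor n_o\rfloor+1$. We have $\mathbf 1\{X_o>n_o\}\le\lambda_o^{X_o-n_o'}$ and $4\lambda_o|I|\phi(E_l)\le n_o$. For independent $z_j\sim\phi$, it follows that
$$\mathbb E\prod_{o\in\mathcal O}4^{X_o}\mathbf 1\{X_o>n_o\}\le\prod_{o\in\mathcal O}\lambda_o^{-n_o'}\mathrm e^{n_o}\le\prod_{o\in\mathcal O}\frac{\mathrm e}{\lambda_o}.$$
Summing over $\mathcal O$ gives $\mathbb EY\le\mathrm e^{8/\lambda_0}-1\le\gamma/2$ for large $\lambda_0$.

The same bound $Y$ applies to every finite composition. By dominated convergence, these compositions applied to $\mu_0$ converge in total variation to $\Pi\mu_0$. Thus $\Pi\mu_0$ is null, satisfies (b), and lies within $\gamma/2$ of $\mu_0$ in total variation norm. Dividing it by its total variation gives $\mu$, with $c_1=\gamma/4$. $\square$
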